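# SHARP THRESHOLDS FOR THE WHITE NOISE HYPOTHESIS IN OVERSAMPLED LATTICE QUANTIZATION OF SMOOTH RANDOM SIGNALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A random signal is sampled at $N$ points, and the samples are quantized by a lattice of cell size $\Delta$. We study the error as $N\to\infty$ and $\Delta\to0$ together. We assume that the signal is $C^3$ and that its law is continuous in total variation along a dense set of directions. If $N\Delta\to0$, the error at the output of any fixed piecewise continuous filter is asymptotically Gaussian and independent of the signal, with the variance predicted by the White Noise Hypothesis. If $N\Delta\log N\to0$, the same holds for all bounded weights. For signals with turning points both conditions are necessary, the second because of Besicovitch sets. When $N\Delta\to c\in(0,\infty]$ we find the limit law explicitly. For harmonic frames in $\mathbb R^d$, with any absolutely continuous input and $N\Delta\to0$, the characteristic function of any fixed number of error coordinates is asymptotically within $O(d^{-1/4})$ of the Gaussian one.

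*Key words and phrases.* White Noise Hypothesis, lattice quantization, PCM, oversampling, harmonic frame, central limit theorem, Besicovitch set.

## 1. INTRODUCTION AND MAIN RESULTS

Redundancy is used in analog-to-digital conversion because rounding errors are expected to average out. The gain is usually computed from the *White Noise Hypothesis* (WNH), which goes back to Bennett [1]; see [11] for its history. The WNH treats the errors as uniformly distributed, and as independent of each other and of the signal. Consider for example pulse-code modulation (PCM) with step $\Delta$ and a unit norm tight frame of $N$ vectors in $\mathbb R^d$. The WNH predicts a nearly Gaussian reconstruction error with mean square $d^2\Delta^2/(12N)$.

The rigorous results mostly concern two extreme regimes. In the first, $N$ is fixed and $\Delta\to0$. Asymptotic uncorrelatedness was studied in [20] and [14], and Borodachov and Wang [3] found the limiting joint law of the errors for every frame, lattice and absolutely continuous signal. In the second, $\Delta$ is fixed and $N\to\infty$, and the prediction fails. For frames sampled from a nondegenerate analytic path, Wang and Xu [21] bounded the error by $O(\sqrt{\Delta/N}+\Delta^{3/2})$ and showed that the second term cannot in general be removed. See also [22], and [16] for frames with independent random vectors.

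An actual converter has both small $\Delta$ and large $N$. In this regime the spectrum of the error has been computed for special inputs [1], [4], [10]. These computations support the engineering rule that the noise is white when the signal crosses many levels between samples, but they do not give the distribution of the error. Limit theorems are known for rounded diffusions [7], where each sample brings new randomness. The samples of a smooth signal are nearly determined by their neighbors, and we know of no such theorems for them. In this paper we determine how much redundancy the WNH can bear for smooth signals, and what replaces it beyond that point.

Let $L$ be a full rank lattice in $\mathbb R^m$, with dual lattice $L^*$ and Voronoi cell $V(0)$. Let $q(y)$ be the point of $L$ nearest to $y$, with ties broken lexicographically, and let $\tau(y)=y-q(y)$. With $e(x)=e^{2\pi ix}$ we have the $L^2$ expansion
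$$\tau(y)=\sum_{\ell\in L^*\setminus\{0\}}\hat\tau(\ell)\,e(\langle \ell,y\rangle).$$
Let $U$ be uniform on $V(0)$, and let $\Gamma$ be its covariance matrix. PCM is the case $m=1$, $L=\mathbb Z$, $\Gamma=1/12$.

A *signal* is a random element $X$ of $\mathcal C=C^3([0,1],\mathbb R^m)$. We sample it at $t_j=j/N$, $1\le j\le N$, and quantize with the lattice $\Delta L$. The normalized errors are $Z_j=\tau(X(t_j)/\Delta)$. They enter a linear reconstruction through sums
$$S(a)=\frac1{\sqrt N}\sum_{j=1}^N\langle a_j,Z_j\rangle ,\tag{1.1}$$
to which the WNH assigns the variance $\sigma^2(a)=N^{-1}\sum_j\langle a_j,\Gamma a_j\rangle$. The weights $a_j\in\mathbb R^m$ are nonrandom and may depend on $N$ and $\Delta$. If $a_j=g(t_j)$ for a fixed filter $g$, we write $S(g)$. We call $g$ *piecewise continuous* if it is bounded and has finitely many discontinuities.

Unless stated otherwise, limits are taken along an arbitrary sequence of pairs with $N\to\infty$ and $\Delta\to0$. We say that *the WNH holds for* $a$ if
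$$\mathbf E\Big[\Phi(X)\big(e^{i\theta S(a)}-e^{-\theta^2\sigma^2(a)/2}\big)\Big]\to0\tag{1.2}$$
for all $\theta\in\mathbb R$ and all bounded Lipschitz functions $\Phi$ on $\mathcal C$. This says that $S(a)$ is asymptotically Gaussian with the predicted variance, and asymptotically independent of the signal.

Our assumption on $X$ is the infinite-dimensional form of the one in [3]. With $d_{TV}$ the total variation distance between laws, let
$$H(X)=\{h\in\mathcal C:\ d_{TV}(X+sh,X)\to0\text{ as }s\to0\}.$$
This is the subspace of continuity of the law of $X$, see [2]. We call $X$ *absolutely continuous* if $H(X)$ is dense in $\mathcal C$. In a finite-dimensional space this condition is equivalent to having a density. We say that $X$ *has turning points* if, for every $\ell\in L^*\setminus\{0\}$, the function $\langle\ell,X'\rangle$ has a zero with positive probability. This second condition is used only to exclude $N\Delta\to\infty$ in the converse statements.

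Both conditions hold for every Gaussian signal of full support, by the Cameron–Martin theorem. This includes every nonzero scalar stationary Gaussian process with $C^3$ paths and a spectral density. They also hold for the bandlimited signal
$$X(t)=\sum_{k\in\mathbb Z}\xi_k\,\frac{\sin\pi(\Omega t-k)}{\pi(\Omega t-k)},\qquad\Omega\ge1,$$
where the $\xi_k$ are i.i.d. with mean zero, finite variance and any density. Each sinc function lies in $H(X)$. Their span is dense, because the Fourier transform of a nonzero compactly supported distribution cannot vanish on an interval.

**Theorem 1.1.** *Let $X$ be an absolutely continuous signal. If $N\Delta\to0$, then the WNH holds for every piecewise continuous filter $g$. Conversely, if $X$ has turning points and the WNH holds for every smooth $g$, then $N\Delta\to0$.*

In particular, when $N\Delta\to0$ the finite-dimensional distributions of $N^{-1/2}\sum_{j\le Nt}Z_j$ converge to those of a Brownian motion with covariance $\Gamma$, independent of $X$.

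Independent errors would satisfy (1.2) for all bounded weights, however irregular. For quantization errors this stronger property has a different threshold.

**Theorem 1.2.** *Let $X$ be an absolutely continuous signal.*

(a) *If $N\Delta\log N\to0$, then the WNH holds for all uniformly bounded weights.*

(b) *If $N\Delta\to0$ and $\liminf N\Delta\log N>0$, then for every $\varepsilon>0$ there are weights $|a_j|\le1$ such that*
$$\liminf\sigma(a)>0\qquad\text{and}\qquad\limsup\mathbf P\big(|S(a)|>\varepsilon\sigma(a)\big)\le\varepsilon .$$

*Hence, if $X$ has turning points, the WNH holds for all uniformly bounded weights if and only if $N\Delta\log N\to0$.*

Beyond the first threshold the noise concentrates at the times when the slope of the signal resonates with the lattice. For $c\in(0,\infty]$ and $\ell\in L^*\setminus\{0\}$ let
$$R_\ell=\{t\in[0,1]:\ \langle\ell,X'(t)\rangle\in c\mathbb Z\},$$
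where $c\mathbb Z=\{0\}$ if $c=\infty$.

**Theorem 1.3.** *Let $X$ be an absolutely continuous signal and let $N\Delta\to c\in(0,\infty]$. Almost surely each $R_\ell$ is finite, and $\langle \ell,X''\rangle\neq0$ on it. Given $X$, let $U_t$, $t\in\bigcup_\ell R_\ell$, be independent and uniform on $V(0)$. Then for every piecewise continuous $g$, the pair $(X,(N\Delta)^{-1/2}S(g))$ converges in distribution to $(X,W(g))$, where*
$$W(g)=\sum_{\ell\ne0}\ \sum_{t\in R_\ell}\frac{\langle g(t),\hat\tau(\ell)\rangle}{|\langle\ell,X''(t)\rangle|^{1/2}}\;e\Big(\langle\ell,U_t\rangle+\tfrac18\operatorname{sgn}\langle\ell,X''(t)\rangle\Big).\tag{1.3}$$
*The series is the limit in probability of its partial sums over $0<|\ell|\le Q$.*

The method also applies to finite frames. Let $D=\lfloor d/2\rfloor$ and
$$\mathbf w(t)=\sqrt{2/d}\,[\cos2\pi t,\sin2\pi t,\dots,\cos2\pi Dt,\sin2\pi Dt]^T,$$
with an additional entry $1/\sqrt2$ in the bracket if $d$ is odd. For $N>d$ the vectors $\mathbf w(t_j)$ form the *harmonic frame*, a unit norm tight frame of $\mathbb R^d$. The PCM reconstruction of $\mathbf x$ is
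$$\hat{\mathbf x}=\frac dN\sum_j\Delta\, q\big(\langle\mathbf x,\mathbf w(t_j)\rangle/\Delta\big)\,\mathbf w(t_j).$$

**Theorem 1.4.** *Let $\mathbf x$ be a random vector with a density in $\mathbb R^d$, $d\ge4$, and let $N\Delta\to0$. Put $\mathcal E=(12N/d)^{1/2}\Delta^{-1}(\mathbf x-\hat{\mathbf x})$. There is an absolute constant $C$ such that for every $y\in\mathbb R^d$,*
$$\limsup\big|\mathbf Ee^{i\langle y,\mathcal E\rangle}-e^{-|y|^2/2}\big|\le C(1+\|y\|_1)^3d^{-1/4}.\tag{1.4}$$
*Moreover, for every $\varepsilon>0$ there is $d_0$, depending only on $\varepsilon$, such that for $d\ge d_0$,*
$$\limsup\mathbf P\Big(\Big|\frac{12N}{d^2\Delta^2}|\mathbf x-\hat{\mathbf x}|^2-1\Big|>\varepsilon\Big)\le\varepsilon .$$

**Remark 1.** The errors themselves can be far from independent in Theorems 1.1 and 1.2(a). Indeed $Z_{j+1}-2Z_j+Z_{j-1}=O(N^{-2}\Delta^{-1})$ modulo $L$, so two errors asymptotically determine the next as soon as $N^2\Delta\to\infty$. On the other hand, whenever $N\Delta\to0$, a change of the signal that is negligible in total variation makes the errors exactly pairwise independent (Lemmas 2.1 and 2.3). The threshold in Theorem 1.2 is therefore not caused by pair correlations.

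**Remark 2.** The sufficiency proofs apply to any periodic, square integrable function of mean zero in place of $\tau$. Thus if $N\Delta\to0$, the number of errors in a given Borel subset of $V(0)$ obeys the same central limit theorem as for independent uniform errors.

**Remark 3.** Some richness of $H(X)$ is needed. For the fractional parts of a random linear function, Kesten [15] found a Cauchy limit on the scale $\log N$. We do not know whether the left side of (1.4) vanishes for fixed $d$.

The main observation in the proofs is that an absolutely continuous signal dithers itself. A small smooth random function can be added without affecting the limit law, although it may be huge compared with $\Delta$. We add three such functions, of different sizes. The first gives pairwise independence, the second controls fourth moments, and the third makes the sums over disjoint intervals conditionally independent.

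Several ingredients are classical. Admissible shifts are a standard tool for studying functionals of processes [6]. Lemma 2.3 rests on the characteristic function criterion of [18], [19]. Lemma 2.4 is a variant of the $L^4$ argument of restriction theory, see [5], and Lemma 2.5 is van der Corput's transform [9]. Independent phases produce Gaussian limits in [13], and series resembling (1.3) in [12]. Theorem 1.2(b) follows Fefferman's idea [8] of arranging wave packets along a Besicovitch set. It uses a version, for Lipschitz graphs, of the Peres–Solomyak estimate [17] for projections of random Cantor sets.

## 2. PROOF OF MAIN THEOREMS

We first prove one estimate, Proposition 2.6, which gives all the Gaussian limits. We then prove Theorem 1.3 and the two converses, and finally treat harmonic frames.

Throughout, $\nu=N\Delta$, and $\|x\|$ is the distance from a real number $x$ to $\mathbb Z$. The torus $\mathbb R^m/L$ carries its probability Haar measure. Let $\tau_Q$ be the Fourier sum of $\tau$ over $0<|\ell|\le Q$, and let $r_Q=\|\tau-\tau_Q\|_2$. We write $S(F,a)$ for the sum (1.1) with a periodic function $F$ in place of $\tau$.

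**Lemma 2.1.** *Let $h_n$ be random elements of a fixed finite-dimensional subspace of $H(X)$. If they are independent of $X$ and tend to $0$ in probability, then $d_{TV}(X+h_n,X)\to0$.*

**Proof.** The function $\delta(h)=d_{TV}(X+h,X)$ is bounded and subadditive. Expanding $h$ in a basis shows that $\delta(h)\to0$ as $h\to0$ in the subspace. Finally, $d_{TV}(X+h_n,X)\le\mathbf E\,\delta(h_n)$. ∎

Given $h_1,\dots,h_n\in\mathcal C$ and $\ell\in L^*$, put $\gamma_\ell(t)=(\langle\ell,h_k(t)\rangle)_{k\le n}\in\mathbb R^n$. We call $h_1,\dots,h_n$ a *separating system* if, for all points of $[0,1]$,
$$|\gamma_\ell(s)+\gamma_{\ell'}(t)|\ge\|s-t\|\qquad\text{when }(\ell,\ell')\ne(0,0),\tag{2.1}$$
$$|\gamma_\ell(s_1)+\gamma_\ell(s_2)-\gamma_\ell(s_3)-\gamma_\ell(s_4)|\ge\|s_1-s_3\|\,\|s_1-s_4\|\qquad\text{when }\ell\ne0.\tag{2.2}$$

**Lemma 2.2.** *Every dense subspace of $\mathcal C$ contains a separating system. For PCM, so does the span of $\cos2\pi t$, $\sin2\pi t$, $\cos4\pi t$, $\sin4\pi t$.*

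**Proof.** By rescaling, it suffices to obtain (2.1) and (2.2) up to a positive constant factor. With $p_r=z_1^r+z_2^r-z_3^r-z_4^r$ we have the identity
$$p_2+(z_1-z_2-z_3-z_4)p_1=2(z_1-z_3)(z_1-z_4).\tag{2.3}$$

Consider a functional $\mu(f)=\sum_{k=1}^4\langle v_k,f(s_k)\rangle$ on $\mathcal C$. Let $[\mu]$ be the maximum of $|\mu|$ over the monomials $x^r\mathbf e_k$, $0\le r\le3$, $1\le k\le m$. By Newton's formula, the polynomial interpolating $f$ at the distinct points among $s_1,\dots,s_4$ has coefficients $O(\|f\|_{\mathcal C})$. Hence $|\mu(f)|\le C[\mu]\|f\|_{\mathcal C}$ with $C=C(m)$. Choose $h_1,\dots,h_{4m}$ in the dense subspace, within $1/(2C)$ of these monomials. Then $\max_k|\mu(h_k)|\ge[\mu]/2$ for every such $\mu$.

For the functional in (2.1) we may assume $\ell\neq0$. Testing it on $(x-t)\ell/|\ell|$ gives $[\mu]\ge c|\ell||s-t|$. For the functional in (2.2), we test on $x\ell/|\ell|$ and $x^2\ell/|\ell|$ and use (2.3) with $z_k=s_k$. This gives $[\mu]\ge c|\ell||s_1-s_3||s_1-s_4|$. Since $|\ell|$ is bounded below, the first claim follows.

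For the trigonometric system, $\gamma_\ell(s)$ can be identified with $\ell\,(e(s),e(s)^2)\in\mathbb C^2$. Now (2.2) follows from (2.3) with $z_k=e(s_k)$. Also (2.1) follows from the identity $(\ell z^2+\ell'w^2)-w(\ell z+\ell'w)=\ell z(z-w)$. ∎

Fix a separating system. Let $\xi$ be a random vector in $\mathbb R^n$ with $\mathbf E\,e(\langle\xi,y\rangle)=\prod_k(1-\sqrt n|y_k|)_+$. This function vanishes for $|y|\ge1$. Our basic dither is the random function
$$\eta=\sum_k\xi_kh_k .$$

**Lemma 2.3.** *Let $0<\rho\le1/2$ and $y_1,\dots,y_N\in\mathbb R^m$. Modulo $L$, each point $y_j+\eta(t_j)/\rho$ is uniform, and the $j$th and $k$th points are independent if $\|t_j-t_k\|\ge\rho$. Hence, for real $F_j\in L^2(\mathbb R^m/L)$ of mean zero,*
$$\mathbf E\Big|\sum_jF_j\big(y_j+\eta(t_j)/\rho\big)\Big|^2\le(1+2\rho N)\sum_j\|F_j\|_2^2 .$$
*For $\rho=1/N$ the left side equals $\sum_j\|F_j\|_2^2$.*

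**Proof.** If $\|s-t\|\ge\rho$, then by (2.1) all nontrivial Fourier coefficients of the law of $(\eta(s)/\rho,\eta(t)/\rho)$ modulo $L\times L$ vanish. Every $s$ has such a partner $t$. Finally, each $j$ has at most $2\rho N$ indices $k\neq j$ with $\|t_j-t_k\|<\rho$. ∎

**Lemma 2.4.** *Let $R\ge1$, and let $T\subset[0,1]$ satisfy $\|s-t\|\ge1/R$ for distinct $s,t\in T$. Let $T_1,\dots,T_M$ be a partition of $T$. Suppose that $|w_t|\le AR^{-1/2}$, $\ell\ne0$ and $0<\rho\le1/(2R)$. Put*
$$G_k=\sum_{t\in T_k}w_t\,e(\langle\ell,\eta(t)\rangle/\rho),\qquad v_k=\sum_{t\in T_k}|w_t|^2 .$$
*Then $\mathbf E|G_k|^2=v_k$, and*
$$\mathbf E|G_k|^2|G_{k'}|^2\le(1+\delta_{kk'})v_kv_{k'}+4A^4\rho R(1+\log R).$$

**Proof.** The first claim follows from (2.1). Expand the fourth moment as a sum over $s_1,s_3\in T_k$ and $s_2,s_4\in T_{k'}$. A quadruple contributes only if the left side of (2.2) is less than $\rho$. Given $s_1,s_3,s_4$, at most one $s_2$ does so, by (2.1) and $2\rho\le1/R$.

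In particular, $s_1=s_3$ forces $s_2=s_4$, and $s_1=s_4$ forces $s_2=s_3$. These quadruples contribute at most $(1+\delta_{kk'})v_kv_{k'}$.

The others satisfy $0<\|s_1-s_3\|\|s_1-s_4\|<\rho$ by (2.2). Their number is at most
$$\sum_{s_1}\sum_{s_3\ne s_1}\frac{2R\rho}{\|s_1-s_3\|}\le R\cdot2R\rho\cdot2R(1+\log R),$$
and each contributes at most $A^4R^{-2}$. ∎

Theorem 1.2(b) shows that the logarithm here is a real obstruction. For a fixed filter we get past it by first shortening the sum.

**Lemma 2.5.** *Let $A\ge2$ and $\Delta\le1$. Let $\varphi$ be real with $\|\varphi\|_{C^3}\le A$, and let $w\in C^2$ be supported in $[1/A,1-1/A]$. Suppose that $\operatorname{dist}(\varphi',\nu\mathbb Z)+|\varphi''|\ge1/A$ on the support of $w$. Then*
$$\frac1{\sqrt{N\nu}}\sum_jw(t_j)\,e\Big(\frac{\varphi(t_j)}\Delta\Big)=\sum_{\substack{t\in\operatorname{supp}w\\ \varphi'(t)\in\nu\mathbb Z}}\frac{w(t)}{|\varphi''(t)|^{1/2}}\,e\Big(\frac{\varphi(t)-t\varphi'(t)}\Delta+\frac{\operatorname{sgn}\varphi''(t)}8\Big)+O_A\big((1+\nu^{-1})\Delta^{1/10}\|w\|_{C^2}\big).$$

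**Proof.** Normalize $\|w\|_{C^2}=1$. By Poisson summation the left side is $\Delta^{-1/2}\sum_{p\in\mathbb Z}I_p$, where $I_p=\int w\,e(\varphi_p/\Delta)$ and $\varphi_p(t)=\varphi(t)-p\nu t$. If $|p|\nu>2A$, two integrations by parts give $I_p=O(\Delta^2/(p\nu)^2)$. These terms add up to $O((1+\nu^{-1})\Delta^2)$.

There are $O(1+\nu^{-1})$ other values of $p$. Fix one. If $t\in\operatorname{supp}w$ and $|\varphi_p'(t)|$ is small in terms of $A$, then $|\varphi''|\ge1/(4A)$ within distance $1/(4A^2)$ of $t$. So $\varphi_p'$ has a zero within $4A|\varphi'_p(t)|$ of $t$. The zeros obtained in this way are separated by a constant, so there are $O(1)$ of them.

Let $\delta=\Delta^{2/5}$, which we may assume small. Outside the $\delta$-neighborhoods of these zeros, one integration by parts gives a contribution $O(\Delta/\delta)$ to $I_p$. In the neighborhood of a zero $t$, replace $w$ by $w(t)$, replace $\varphi_p$ by its quadratic Taylor polynomial, and extend the integral to $\mathbb R$. The three errors are $O(\delta^2)$, $O(\delta^4/\Delta)$ and $O(\Delta/\delta)$. All these bounds are $O(\Delta^{3/5})$. The remaining Fresnel integral equals
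$$w(t)\big(\Delta/|\varphi''(t)|\big)^{1/2}e\big(\varphi_p(t)/\Delta+\tfrac18\operatorname{sgn}\varphi''(t)\big).\qquad∎$$

Divide $(0,1]$ into the intervals $J_k=((k-1)/M,k/M]$, $1\le k\le M$. Let $u=(u_1,\dots,u_M)$ have independent entries uniform on $V(0)$, and let $\chi_u=\sum_ku_k1_{J_k}$. The function $\omega(x)=\mathbf E|\tau(U+x)-\tau(U)|^2$ is bounded and continuous, and $\omega(0)=0$. For a linear map $P:(\mathbb R^m)^M\to H(X)$ define
$$\beta(P)^2=\mathbf E\int_0^1\omega\big(Pu(t)-\chi_u(t)\big)\,dt .$$
Also put $B_Q=\big(\sum_{0<|\ell|\le Q}|\hat\tau(\ell)|^{3/2}\big)^2$.

**Proposition 2.6.** *Let $X$ be any signal such that $H(X)$ contains a separating system, and let $A\ge1$. Assume one of the following:*

(i) *$\nu\log N\to0$ and $|a_j|\le A$;*

(ii) *$\nu\to0$ and $a_j=g(t_j)$, where $g$ is piecewise continuous and $|g|\le A$.*

*Then for all $Q$, $M$, $P$ and all Lipschitz $\Phi$ with $|\Phi|\le1$,*
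$$\limsup\Big|\mathbf E\,\Phi(X)\big(e^{iS(a)}-e^{-\sigma^2(a)/2}\big)\Big|\le C_LA^3\Big(r_Q+\beta(P)+\frac{1+B_Q}{\sqrt M}\Big),$$
*where $C_L$ depends only on $L$.*

**Proof.** In case (ii) we may pass to subsequences and assume $\nu\ge(\log N)^{-2}$, since otherwise (i) applies. Put $\rho=(\Delta/(N\log N))^{1/2}$ in case (i), and $\rho=\nu^2$ in case (ii). In both cases $\Delta/\rho\to0$.

*Step 1: dithering.* Let $\tilde\eta$ be a copy of $\eta$, with $X,\eta,\tilde\eta,u$ independent. By Lemma 2.1 and the continuity of $\Phi$, we may compute $S(a)$ from the signal
$$X+\nu\eta+(\Delta/\rho)\tilde\eta+\Delta Pu ,$$
while keeping the factor $\Phi(X)$. By Fatou's lemma it suffices to prove the bound with $\Phi=1$, conditionally on $X=f$, for almost every $f$. The errors are now $\tau(\Psi(t_j)+Pu(t_j))$, where
$$\Psi=f/\Delta+N\eta+\tilde\eta/\rho .$$

We apply the equality in Lemma 2.3 to $N\eta$, conditionally on $\tilde\eta$ and $u$. Replacing $Pu$ by $\chi_u$ changes the sum by at most $A\beta(P)+o(1)$ in $L^2$. Replacing $\tau$ by $\tau_Q$ then changes it by at most $Ar_Q$. We are left with $\sum_{k=1}^MY_k$, where
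$$Y_k=\sum_{0<|\ell|\le Q}G_{\ell,k}\,e(\langle\ell,u_k\rangle),\qquad G_{\ell,k}=\frac1{\sqrt N}\sum_{t_j\in J_k}\langle a_j,\hat\tau(\ell)\rangle\,e(\langle\ell,\Psi(t_j)\rangle).$$

In case (ii) we make one more reduction. Taking $s_1=t+x$, $s_2=t-x$, $s_3=s_4=t$ in (2.2) and letting $x\to0$ gives $\gamma_\ell''(t)\ne0$ for $0<t<1$. So the law of $\langle\ell,X''(t)\rangle$ is continuous in total variation under translations, and it has no atoms. By Fubini's theorem, for almost every $f$ the open set
$$\mathcal O=\{t\in(0,1):\ Mt\notin\mathbb Z,\ \langle\ell,f''(t)\rangle\ne0\text{ for all }0<|\ell|\le Q\}$$
has full measure. Approximate $g$ in $L^2$ by a smooth function bounded by $A$ with compact support in $\mathcal O$. By Lemma 2.3 this changes $\sum Y_k$ arbitrarily little in $L^2$, and it changes $\sigma$ arbitrarily little. So we may assume that $g$ itself is such a function.

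*Step 2: moments of the block sums.* Using Fatou's lemma again, we now fix $\eta$ as well. Put
$$v_{\ell,k}=\frac1N\sum_{t_j\in J_k}|\langle a_j,\hat\tau(\ell)\rangle|^2\le\frac{A^2|\hat\tau(\ell)|^2}M+o(1).$$
We claim that the $G_{\ell,k}$ can be changed by amounts tending to $0$ almost surely so that they remain functions of $\tilde\eta$, still satisfy $G_{-\ell,k}=\overline{G_{\ell,k}}$, and
$$\mathbf E|G_{\ell,k}|^2=v_{\ell,k}+o(1),\qquad\mathbf E|G_{\ell,k}|^2|G_{\ell,k'}|^2\le(1+\delta_{kk'})v_{\ell,k}v_{\ell,k'}+o(1).\tag{2.4}$$
In case (i) no change is needed. Lemma 2.4 applies with $R=N$, and $\rho N\log N=(\nu\log N)^{1/2}\to0$.

In case (ii) we apply Lemma 2.5 with
$$\varphi=\langle\ell,f+\nu\eta\rangle,\qquad w=1_{J_k}\langle g,\hat\tau(\ell)\rangle\,e(\langle\ell,\tilde\eta\rangle/\rho).$$
The support of $g$ is covered by finitely many disjoint closed intervals in $\mathcal O$. Since $\varphi\to\langle\ell,f\rangle$ in $C^3$, eventually $|\varphi''|$ is uniformly bounded below on them. For each value of $\tilde\eta$ we have $\|w\|_{C^2}=O(\nu^{-4})$. The error term tends to zero, because $\Delta\le1/N$ and $\nu^{-1}\le(\log N)^2$.

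So we may replace $G_{\ell,k}$ by $\sum_{t\in T\cap J_k}w_t\,e(\langle\ell,\tilde\eta(t)\rangle/\rho)$, where $T$ and $w_t$ do not depend on $\tilde\eta$, and
$$T=\{t\in\operatorname{supp}g:\varphi'(t)\in\nu\mathbb Z\},\qquad|w_t|^2=\nu\,\frac{|\langle g(t),\hat\tau(\ell)\rangle|^2}{|\varphi''(t)|}.$$
The new sums are conjugate for $\ell$ and $-\ell$. On each of our intervals, $\sum|w_t|^2$ is a Riemann sum of mesh $\nu$ in the variable $x=\varphi'(t)$, with uniformly Lipschitz integrand. Therefore
$$\sum_{t\in T\cap J_k}|w_t|^2\to\int_{J_k}|\langle g,\hat\tau(\ell)\rangle|^2=\lim v_{\ell,k}.$$
The points of $T$ are separated by a constant multiple of $\nu$. Thus Lemma 2.4 applies with $R$ a constant multiple of $1/\nu$, and $\rho R\log R\to0$. This proves (2.4).

*Step 3: the Gaussian limit.* Given $\tilde\eta$, the variables $Y_k$ are real, independent and centered. Their total variance is $s^2=\sum_{\ell,k}|G_{\ell,k}|^2$. Comparing each $Y_k$ with a Gaussian of the same variance by Taylor's formula gives
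$$\big|\mathbf E_ue^{i\sum Y_k}-e^{-s^2/2}\big|\le\sum_k\mathbf E_u|Y_k|^3 .$$
By the Hausdorff–Young inequality, $\mathbf E_u|Y_k|^3\le(\sum_\ell|G_{\ell,k}|^{3/2})^2$. By (2.4), $\mathbf E|G_{\ell,k}|^3\le2v_{\ell,k}^{3/2}+o(1)$. Minkowski's inequality now yields
$$\sum_k\mathbf E|Y_k|^3\le2A^3B_QM^{-1/2}+o(1).$$

By (2.4) we also have
$$\operatorname{Var}\Big(\sum_k|G_{\ell,k}|^2\Big)\le\sum_kv_{\ell,k}^2+o(1)\le\frac{A^4|\hat\tau(\ell)|^4}M+o(1).$$
Parseval's identity gives $|\sum_{\ell,k}v_{\ell,k}-\sigma^2(a)|\le A^2r_Q^2$. Hence
$$\mathbf E|s^2-\sigma^2(a)|\le A^2\|\tau\|_2^2M^{-1/2}+A^2r_Q^2+o(1).$$
Together with Step 1, these estimates prove the proposition. ∎

**Proof of sufficiency in Theorem 1.1, and of Theorem 1.2(a).** By Lemma 2.2, $H(X)$ contains a separating system. Choose $Q$ so that $r_Q$ is small, and then $M$ so that $(1+B_Q)M^{-1/2}$ is small. Since $H(X)$ is dense in $\mathcal C$, it is dense in $L^1$. Approximating each of the finitely many functions $1_{J_k}\mathbf e_r$ by an element of $H(X)$, we obtain $P$ with $\beta(P)$ as small as we wish. Proposition 2.6, applied to the weights $\theta a_j$, gives (1.2). ∎

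We turn to the case $\nu\to c\in(0,\infty]$.

**Lemma 2.7.** *Let $X$ be absolutely continuous, and fix $t_0\in[0,1]$. Almost surely the following hold for all nonzero $\ell,\ell'\in L^*$:*

(a) *$\langle\ell,X''\rangle\ne0$ on $R_\ell$, and so $R_\ell$ is finite;*

(b) *$R_\ell\cap R_{\ell'}=\emptyset$ if $\ell,\ell'$ are linearly independent;*

(c) *$t_0\notin R_\ell$.*

**Proof.** Claim (c) holds because $\langle\ell,X'(t_0)\rangle$ has no atoms. The failure of (a) or (b) is a countable union of events $\{\Lambda_tX=y\text{ for some }t\}$ with $y\in\mathbb R^2$. Here
$$\Lambda_tf=\big(\langle\ell,f'(t)\rangle,\langle\ell,f''(t)\rangle\big)\quad\text{or}\quad\Lambda_tf=\big(\langle\ell,f'(t)\rangle,\langle\ell',f'(t)\rangle\big).$$
Choose $f_1,f_2\in H(X)$ close to $t\ell,t^2\ell$ in the first case, and close to $t\ell,t\ell'$ in the second. Then the matrix $A_t=[\Lambda_tf_1,\Lambda_tf_2]$ is invertible for all $t$.

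For fixed $f$, the pairs $(s_1,s_2)$ for which $f+s_1f_1+s_2f_2$ lies in the event form the $C^1$ curve $t\mapsto A_t^{-1}(y-\Lambda_tf)$. This curve has area zero. So the event has probability zero for $X+\varepsilon(s_1f_1+s_2f_2)$, where $s_1,s_2$ are independent standard Gaussians, independent of $X$. Let $\varepsilon\to0$ and use Lemma 2.1. ∎

**Proof of Theorem 1.3.** Let $\kappa(\varepsilon)=d_{TV}(X+\varepsilon\eta,X)$, which tends to $0$ with $\varepsilon$. Lemma 2.3 with $\rho=\Delta/\varepsilon$ gives, for $F\in L^2$ of mean zero and piecewise continuous $g$,
$$\limsup\mathbf P\big(\nu^{-1/2}|S(F,g)|>x\big)\le\kappa(\varepsilon)+\Big(\frac1c+\frac2\varepsilon\Big)\frac{\|F\|_2^2\|g\|_2^2}{x^2}.\tag{2.5}$$

Let $F$ be a real trigonometric polynomial of mean zero, and let $W(F,g)$ be the finite sum (1.3) with $\hat F$ in place of $\hat\tau$. We claim that
$$\big(X,\nu^{-1/2}S(F,g)\big)\to\big(X,W(F,g)\big)\quad\text{in distribution.}\tag{2.6}$$

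Suppose first that $g$ is smooth with compact support in $(0,1)$. Choose finite-dimensional spaces $E_1\subset E_2\subset\dots\subset H(X)$ with dense union. Let $\eta_n$ be a nondegenerate Gaussian element of $E_n$, independent of $X$. For fixed $n$ and $K$, Lemma 2.1 allows us to compute $S(F,g)$ from $X+\Delta K\eta_n$.

Condition on $X=f$, where $f$ satisfies Lemma 2.7 with $t_0=0$ and $t_0=1$. Let $R$ be the finite union of the sets $R_\ell$ with $\hat F(\ell)\ne0$. For $t\in R$, the group $\{\ell\in L^*:\langle\ell,f'(t)\rangle\in c\mathbb Z\}$ is cyclic by (b). Let $\ell_t$ generate it. If $c<\infty$, let $t^*$ be the solution near $t$ of
$$\langle\ell_t,f'(t^*)\rangle=(\nu/c)\langle\ell_t,f'(t)\rangle .$$
By (a) it eventually exists and is unique, and $t^*\to t$. If $c=\infty$, let $t^*=t$.

For each $\ell$ with $\hat F(\ell)\neq0$, the solutions of $\langle\ell,f'\rangle\in\nu\mathbb Z$ are eventually exactly the points $t^*$ with $t\in R_\ell$. By (a) and compactness, Lemma 2.5 applies with a fixed $A$ to $\varphi=\langle\ell,f\rangle$ and $w=\langle g,\hat F(\ell)\rangle e(K\langle\ell,\eta_n\rangle)$. It shows that $\nu^{-1/2}S(F,g)$ differs by $o(1)$ from $W(F,g)$ evaluated at
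$$U_t=\frac{f(t^*)-t^*f'(t^*)}\Delta+K\eta_n(t)\pmod L,\qquad t\in R.$$

The first term is nonrandom. So the total variation distance between the law of this family and the uniform law on $(\mathbb R^m/L)^R$ depends only on $f$, $n$ and $K$. For $n$ large, depending on $f$, the Gaussian vector $(\eta_n(t))_{t\in R}$ is nondegenerate, and then the distance tends to $0$ as $K\to\infty$. We average over $f$, let $K\to\infty$, and then let $n\to\infty$. This proves (2.6) for such $g$.

A piecewise continuous $g$ is the bounded pointwise limit, outside a finite set, of such smooth functions $g_n$. By Lemma 2.7(c), $W(F,g_n)\to W(F,g)$ almost surely. So (2.5), applied to $g-g_n$, extends (2.6) to $g$.

Finally, (2.5) and (2.6) with $F=\tau_{Q'}-\tau_Q$ show that $W(\tau_Q,g)$ is Cauchy in probability. Its limit $W(g)$ satisfies
$$\mathbf P\big(|W(g)-W(\tau_Q,g)|>x\big)\le\kappa(\varepsilon)+\Big(\frac1c+\frac2\varepsilon\Big)\frac{r_Q^2\|g\|_2^2}{x^2}.\tag{2.7}$$
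The theorem follows from (2.6) for $\tau_Q$, (2.5) for $\tau-\tau_Q$, and (2.7). ∎

**Proof of necessity in Theorem 1.1.** Suppose that the WNH holds for all smooth $g$, and that $\nu\to c\in(0,\infty]$ along a subsequence.

Let $c<\infty$. Take a smooth $g\neq0$ supported in $(0,1)$, and put $g_\delta(t)=\delta^{-1/2}g(t/\delta)$ for $0<\delta<1$. By the WNH, $W(g_\delta)$ is a nondegenerate Gaussian whose law does not depend on $\delta$. But almost surely the finite sets $R_\ell$ do not contain $0$, so for each $Q$ we have $W(\tau_Q,g_\delta)=0$ when $\delta$ is small. The bound (2.7) is uniform in $\delta$. Hence $W(g_\delta)\to0$ in probability as $\delta\to0$, a contradiction.

Let $c=\infty$. Choose $\ell$ and a constant $g$ with $\langle g,\hat\tau(\ell)\rangle\ne0$. By the WNH, $S(g)$ is bounded in probability, so $W(g)=0$ almost surely. With positive probability $R_\ell$ contains a point $t$. Given such an $X$, the terms of (1.3) belonging to $t$ form an $L^2$-convergent Fourier series in $U_t$, with frequencies in $\mathbb Z\ell_t$ and a nonzero coefficient at $\ell$. The rest of $W(g)$ is independent of $U_t$. So $W(g)$ is not conditionally constant, again a contradiction. ∎

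For Theorem 1.2(b) we need weights whose local frequency avoids that of almost any signal. The next lemma provides them.

**Lemma 2.8.** *For every $n\ge1$ there is a random function $b_n$ on $[0,1)$, constant on each interval $[k4^{-n},(k+1)4^{-n})$, with the following property. For every $y:[0,1]\to\mathbb R$ with Lipschitz constant at most $1/12$, the set*
$$E_n(y)=\{b_n(s)+y(s)+x:\ 0\le s<1,\ |x|\le4^{-n}/6\}$$
*has expected Lebesgue measure at most $8/n$.*

**Proof.** Attach independent variables $\vartheta_I$, uniform on $[0,1]$, to the $4$-adic intervals $I$. Put $b_n(s)=\sum_{r=1}^n4^{-r}\vartheta_{I_r(s)}$, where $I_r(s)$ is the interval of length $4^{-r}$ containing $s$, and put $b_0=0$. The numbers $b_n(s)+x$ lie in a fixed interval of length $1/3$. So $\alpha_n=\sup_y\mathbf E|E_n(y)|\le1/2$.

By self-similarity,
$$E_{n+1}(y)=\bigcup_{k=0}^3\tfrac14\big(\vartheta_k+E^{(k)}\big).$$
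Here the $\vartheta_k$ and $E^{(k)}$ are all independent, and $E^{(k)}$ is distributed as $E_n(y_k)$ with $y_k(s)=4y((k+s)/4)$. Let $x_k=\mathbf E|E^{(k)}|\le\alpha_n$.

A point of $E^{(0)}$ and a point of $E^{(1)}$ differ by at most $1/3+1/6=1/2$. The density of $\vartheta_1-\vartheta_0$ is at least $1/2$ on $[-1/2,1/2]$. Thus $(\vartheta_0+E^{(0)})\cap(\vartheta_1+E^{(1)})$ has expected measure at least $x_0x_1/2$, and
$$\mathbf E|E_{n+1}(y)|\le\tfrac14\big(x_0+x_1+x_2+x_3-\tfrac12x_0x_1\big)\le\alpha_n-\alpha_n^2/8 .$$
The last step holds because the middle expression increases in each $x_k\in[0,1/2]$. Hence $1/\alpha_{n+1}\ge1/\alpha_n+1/8$. ∎

**Proof of Theorem 1.2(b).** Fix a unit vector $v\in\mathbb R^m$. All our weights will be multiples of $v$. Choose $Q$ with $4r_Q^2\le\frac12\varepsilon^3\langle v,\Gamma v\rangle$. By Lemma 2.1, Lemma 2.3 with $\rho=1/N$, and Chebyshev's inequality, any such weights satisfy
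$$\limsup\mathbf P\big(|S(\tau-\tau_Q,a)|>\varepsilon\sigma(a)/2\big)\le\varepsilon/2 .\tag{2.8}$$

Choose $K$ so that $Q\|X''\|_\infty\le K/12$ with probability at least $1-\varepsilon/4$. Let $\delta\in(0,1)$ be a small constant, to be fixed below. Let $n$ be the largest integer with $4^n\le N^{1/8}$, and put $B=K\delta/\nu$, so that $B\to\infty$. Take $b_n$ from Lemma 2.8 and $\theta$ uniform on $[0,1]$, with $b_n,\theta,X$ independent.

For $0<|\ell|\le Q$ put $y_\ell(s)=\langle\ell,X'(\delta s)\rangle/(K\delta)$. Call $X$ *good* if $Q\|X''\|_\infty\le K/12$ and none of the sets $\theta+BE_n(y_\ell)$ contains an integer. Under the first condition each $y_\ell$ is $1/12$-Lipschitz. Each of these sets then contains an integer with probability at most
$$\frac{8B}n\le\frac{CK\delta}{\nu\log N}.$$
Since $\liminf\nu\log N>0$, we can fix $\delta$ so that eventually $X$ is good with probability at least $1-\varepsilon/2$. By Fubini's theorem, this remains true for some nonrandom choice of $b_n$ and $\theta$. Fix such a choice.

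Define $a_j=0$ for $t_j\ge\delta$, and
$$a_j=v\cos2\pi\big(j\theta+jBb_n(t_j/\delta)+\alpha\big)\qquad\text{for }t_j<\delta .$$
Since $\cos^2+\sin^2=1$, one of the values $\alpha\in\{0,1/4\}$ gives $\sum|a_j|^2\ge(\delta N-1)/2$. With this value, $\liminf\sigma(a)>0$.

The sum $\sqrt N\,S(\tau_Q,a)$ is a linear combination, with bounded coefficients, of the sums
$$\sum_{t_j<\delta}e(\phi_j),\qquad\phi_j=\frac{\langle\ell,X(t_j)\rangle}\Delta+j\theta+jBb_n(t_j/\delta),\qquad0<|\ell|\le Q,$$
and their conjugates. Let $X$ be good, and consider the indices $j$ for which $t_j/\delta$ lies in one $4$-adic interval of length $4^{-n}$. For consecutive such indices, the mean value theorem gives
$$d_j:=\phi_{j+1}-\phi_j=\theta+B\big(b_n(s_j)+y_\ell(s_j)\big),$$
with increasing points $s_j$ in that interval. Put $\lambda=B4^{-n}/6$. Then $\|d_j\|\ge\lambda$ and $\sum|d_{j+1}-d_j|\le\lambda$.

It follows that the sequence $1/(e(d_j)-1)$ has supremum and total variation $O(1/\lambda)$. Writing
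$$e(\phi_j)=\frac{e(\phi_{j+1})-e(\phi_j)}{e(d_j)-1}$$
and summing by parts, we see that these indices contribute $O(1/\lambda)$. The whole sum is therefore $O(4^n/\lambda)=O(N^{1/4})$.

So $S(\tau_Q,a)=O(N^{-1/4})$ whenever $X$ is good. Together with (2.8), this proves (b). For small $\varepsilon$ the conclusion of (b) is incompatible with (1.2). The last assertion of Theorem 1.2 follows by using Theorem 1.1 and passing to a subsequence. ∎

**Proof of Theorem 1.4.** Let $X(t)=\langle\mathbf x,\mathbf w(t)\rangle$. Since $\mathbf x$ has a density, $H(X)$ contains all trigonometric polynomials of degree at most $D$ and mean zero. By Lemma 2.2 it contains a separating system. Moreover, $\langle y,\mathcal E\rangle=S(g)$ with $g=\sqrt{12d}\,\langle y,\mathbf w\rangle$. Here $|g|\le\sqrt{24}\,\|y\|_1$, and $\sigma^2(g)=|y|^2$ because the frame is tight.

Let $\mathcal J$ be a Jackson kernel. This is a nonnegative trigonometric polynomial of degree at most $D$, with $\int_0^1\mathcal J=1$ and $\int_0^1\|t\|\mathcal J(t)\,dt\le C/D$. Using convolution on the circle, put
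$$Pu=\mathcal J*\chi_u-\Big(\int_0^1\chi_u\Big)\mathcal J\in H(X).$$
For PCM, $\omega(x)=\|x\|(1-\|x\|)\le\min(|x|,1)$. Since $\chi_u$ has variation at most $M$ on the circle,
$$\beta(P)^2\le\mathbf E\|\mathcal J*\chi_u-\chi_u\|_1+\int_0^1\min(\mathcal J,1)\le\frac{CM}D+\frac C{\sqrt D}.$$
The last integral is estimated by splitting at $\|t\|=D^{-1/2}$. Also $|\hat\tau(\ell)|=1/(2\pi|\ell|)$, so $B_Q$ is bounded. Proposition 2.6 with $M=\lceil\sqrt D\rceil$ and $Q\to\infty$ gives (1.4).

For the second claim let $\psi(x)=\min(x^2,R)$, and let $\kappa_R$ be its mean under the standard Gaussian law. The function $\psi-R$ has an integrable Fourier transform. Apply (1.4) to vectors $y$ with at most two nonzero entries, and use Fourier inversion and dominated convergence. We find that, for $k\neq k'$,
$$\limsup|\mathbf E\psi(\mathcal E_k)-\kappa_R|\qquad\text{and}\qquad\limsup|\mathbf E\psi(\mathcal E_k)\psi(\mathcal E_{k'})-\kappa_R^2|$$
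are bounded by a quantity that depends only on $R$ and $d$ and tends to $0$ as $d\to\infty$. The same is then true of $\limsup\mathbf E(\bar\psi-\kappa_R)^2$, where $\bar\psi=d^{-1}\sum_k\psi(\mathcal E_k)$.

By Lemma 2.1 we may replace $X$ by $X+\nu\eta$. After this change, Lemma 2.3 gives $\mathbf E\,\mathcal E_k^2=1$. So the nonnegative variable $|\mathcal E|^2/d-\bar\psi$ has mean $1-\mathbf E\bar\psi$. Choose $R$ so that $\kappa_R$ is close to $1$, and then take $d$ large. The claim follows from Markov's inequality, since $|\mathcal E|^2/d=12N|\mathbf x-\hat{\mathbf x}|^2/(d^2\Delta^2)$. ∎

**Example.** For PCM the terms of (1.3) can be summed. Here
$$\tau(x)=\sum_{k\ge1}\frac{(-1)^{k+1}\sin2\pi kx}{\pi k}.$$
The resonant times are those at which $X'(t)/c$ is a rational number $p/q$, written in lowest terms. For $c=\infty$ they are the critical points of $X$, with $q=1$. Such a time belongs to $R_\ell$ exactly when $q$ divides $\ell$. Hurwitz's formula for the zeta function gives
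$$\sum_{r\ge1}r^{-3/2}\sin(2\pi r\theta-\pi/4)=2\sqrt2\,\pi\,\zeta(-\tfrac12,\theta),\qquad0<\theta\le1 .$$
So the time $t$ contributes to $W(g)$ the amount
$$2\sqrt2\,\operatorname{sgn}(X''(t))\,\frac{g(t)\,\zeta(-\frac12,\theta_t)}{q^{3/2}\,|X''(t)|^{1/2}},$$
where the $\theta_t$ are independent and uniform on $(0,1]$. At critical redundancy the PCM noise is therefore a train of conditionally independent impulses, and the simplest rational slopes carry the largest weights.
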